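\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\jh}{\hat\jmath}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\one}{\mathbf 1}

\title{Placebo Zone Model Selection in RDD Beyond the Cubic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kettlewell and Siminski choose among regression discontinuity estimators by their mean squared estimates at placebo thresholds. They show that this rule is asymptotically optimal with a uniform running variable, homoskedastic errors, cubic conditional means and a linear treatment effect. We remove the first three restrictions. With a shrinking placebo zone, the rule optimally chooses the polynomial order, the kernel and a symmetric bandwidth, uniformly over a class with smooth densities and variances, bounded kurtosis and $\alpha$-H\"older third derivatives. The treatment effect must have zero second and third derivatives at the threshold, and the largest candidate bandwidth must be $o(n^{-1/(7+2\alpha)})$. The latter condition is sharp: beyond it, no rule selects uniformly optimally among local linear estimators. We also dispense with smoothness and independence when unit-level effects are linear and either the threshold is drawn from a known distribution or the placebo errors are stationary. Run on a randomly thinned zone, the rule then has a trimmed mean squared error no larger than the untrimmed one of the best candidate. For a random threshold, the trimmed fraction has the smallest possible order.
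\end{abstract}

\section{Introduction}

In a sharp regression discontinuity design (RDD), units are treated when a running variable $X$ reaches a threshold. With the threshold at zero and $\mu_d(x)=E[Y(d)\mid X=x]$, the target is
\begin{equation}
\tau=\mu_1(0)-\mu_0(0).
\end{equation}
The usual estimator is the gap between two local polynomial fits. Its accuracy depends on a bandwidth, a polynomial order and a kernel, all of which the researcher must choose.

The best known selection methods estimate a formula for the asymptotic mean squared error (MSE). Imbens and Kalyanaraman (2012) and Calonico et al.\ (2014) do so for the bandwidth, Arai and Ichimura (2018) for a pair of bandwidths, and Pei et al.\ (2022) for the polynomial order. Their optimality results concern a fixed data generating process (DGP) whose relevant bias constants are not zero. Armstrong and Kolesár (2020) show that bandwidths justified in this pointwise way can behave badly over a smoothness class. They use minimax criteria instead, as do Ghosh et al.\ (2026) under a linear treatment effect.

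Kettlewell and Siminski (2022), henceforth KS, take another route. They apply each candidate at many placebo thresholds, where the true jump is zero, and keep the candidate whose estimates have the smallest mean square. Their theorem says that this finds the candidate with the lowest MSE as the placebo zone grows. It assumes that $X$ is uniform, that the variance is constant, that the conditional means are globally cubic and that the average effect is linear. KS regard these conditions as a benchmark, and rely on simulations for other cases. We are not aware of a later theorem for their rule.

In this paper we extend their theorem in three steps. First, we give a finite-sample bound for linear candidates and independent errors with bounded kurtosis. In the KS model it yields their conclusion, with relative regret $O(m^{-1/2})$ for $m$ placebo thresholds.

Second, we prove our main result. With a shrinking zone and a cap on the bandwidth, the rule is asymptotically optimal \emph{uniformly} over a nonparametric class, and this holds for the MSE of the estimate actually reported. The class allows non-uniform densities, heteroskedasticity, and bias constants that are zero or nearly zero. It retains a local version of the KS restriction on treatment effects. We also show that no selection rule can tolerate a larger cap. Localizing a validation criterion is an old idea (Hall and Schucany, 1989; Vieu, 1991). The new points are the uniform guarantee for the placebo criterion and the exact range over which it holds.

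Third, KS suggest that their method suits thresholds that are as good as randomly placed, the premise of the permutation test of Ganong and Jäger (2018). We make this precise for linear unit-level effects. The unmodified rule can be worse than the best of $M$ candidates by a factor of $M$, however wide the zone. Discarding a random part of the zone gives a guarantee in trimmed MSE for arbitrary untreated outcomes.

This last result has parallels with Chen (2023), who studies synthetic control under random treatment timing, and with leave-one-out prediction on fixed data. For bounded losses, Qian and Xu (2026) give multiplicative oracle inequalities and Gao and Qian (2026) give minimax bounds. Here losses are unrestricted, and the treatment contaminates a whole neighbourhood of the held-out point. Random deletion has been used to stabilize a minimizer in online learning by van Erven et al.\ (2014).

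Section \ref{s:main} treats smooth DGPs, and Section \ref{s:cap} shows that the bandwidth cap is sharp. Section \ref{s:free} drops smoothness. Section \ref{s:end} discusses practical implications. Proofs are in the appendices.

\section{Asymptotically Optimal Selection for Smooth DGPs}\label{s:main}

We observe $X_i$ and $Y_i=Y_i(\one(X_i\ge0))$ for $i=1,\dots,n$. There are finitely many candidates. Candidate $j$, applied at threshold $k$, returns an estimate $\hat\tau_j(k)$ computed from observations with $|X_i-k|<h_j$. Let $b=\max_jh_j$. The placebo zone is a finite set of thresholds with weights $\nu_k\ge0$ that sum to one. The KS rule selects
\begin{equation}\label{e:rule}
\jh=\arg\min_jS_j,\qquad S_j=\sum_k\nu_k\hat\tau_j(k)^2,
\end{equation}
with ties going to the lowest index.

In Sections \ref{s:main} and \ref{s:cap}, moments of estimators are conditional on $X_1,\dots,X_n$. Write
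\[
R_j=E(\hat\tau_j(0)-\tau)^2,\qquad R^*=\min_jR_j,\qquad \bar R_j=ES_j .
\]
We judge a rule by $ER_{\jh}/R^*$. If observations are independent and the zone lies in $|k|\ge2b$, selection and estimation use disjoint data. In that case
\begin{equation}\label{e:post}
ER_{\jh}=E(\hat\tau_{\jh}(0)-\tau)^2 .
\end{equation}

\subsection{A finite-sample bound}

Let $V_j$ and $W_j$ be the maxima over the zone of $\Var\hat\tau_j(k)$ and $E\hat\tau_j(k)^2$. Let $\rho_j$ be the largest weight that $\nu$ gives to a half-open interval of length $h_j$.

\begin{theorem}\label{t:finite}
Suppose that the candidates are linear in the outcomes and that each $\bar R_j>0$. Suppose that, given the design, the outcomes are independent with kurtosis at most $\kappa$, where $\kappa\ge3$. Then for every $\eta\in(0,1)$,
\[
(1-\eta)E\bar R_{\jh}\le\min_j\bar R_j+\sum_j\Delta_j,
\]
where
\[
\Delta_j=\min\left\{\frac{133\kappa^2\rho_j^2V_j^2}{\eta^3\bar R_j},\ \bar R_j\exp\Big(-\frac{\eta^2\bar R_j}{48\kappa\rho_jW_j}\Big)\right\}.
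\]
\end{theorem}

KS show that in their model, with equally spaced $X$, every placebo estimate has the same MSE as the estimate at zero. Thus $\bar R_j=R_j$. For a fixed list of candidates and $m$ consecutive placebo thresholds, $\rho_j=O(1/m)$. Taking $\eta=m^{-1/2}$ gives $ER_{\jh}/R^*=1+O(m^{-1/2})$. Under bounded kurtosis, a unique best candidate is therefore selected with probability tending to one, which is their conclusion.

\subsection{Uniform optimality}

Fix $\alpha\in(0,1]$ and $A\ge3$. Call a function $g$ H\"older if $|g(x)-g(x')|\le A|x-x'|^\alpha$. Let $\mathcal P$ be the class of DGPs with i.i.d.\ observations that satisfy the following on $[-1,1]$, for $d=0,1$. The numbering matches that of the four KS assumptions.
\begin{enumerate}
\item $X$ has a density $f$ with $1/A\le f\le A$, $|f'|\le A$ and $f'$ H\"older.
\item $\sigma_d^2(x)=\Var(Y(d)\mid X=x)$ is H\"older and lies in $[1/A,A]$. The conditional kurtosis of $Y(d)$ is at most $A$.
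\item $|\mu_d''|\le A$, $|\mu_d'''|\le A$ and $\mu_d'''$ is H\"older.
\item The second and third derivatives of $\mu_1-\mu_0$ vanish at $x=0$.
\end{enumerate}
A rule is \emph{uniformly optimal} if, for every $\delta>0$,
\[
\sup_{P\in\mathcal P}P\big(ER_{\jh}/R^*>1+\delta\big)\to0\qquad\text{as }n\to\infty .
\]
The probability here refers to the design.

A \emph{shape} consists of a polynomial order $p\ge1$ and a bounded kernel $K\ge0$, supported on $[0,1)$, with positive integral. The candidates are the local polynomial estimators with a shape from a fixed finite set and a bandwidth from a grid $H_n$. Each uses the same shape and bandwidth on both sides. The grid and the zone are non-random, have at most polynomially many points in $n$, and satisfy:
\begin{enumerate}
\item[(a)] $n\min H_n/\log n\to\infty$.
\item[(b)] The zone lies in $2b\le|k|\le L$ and has weight $1/2$ on each side of zero. Also $\rho_j=O(h_j/L)$ uniformly in $j$.
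\end{enumerate}
When $b/L\to0$, equal weights on a symmetric, evenly spaced zone satisfy (b) if the spacing is at most $\min H_n$.

\begin{theorem}\label{t:main}
Under (a) and (b), suppose that
\begin{equation}\label{e:tune}
L\to0,\qquad nb^7L^{2\alpha}\to0,
\end{equation}
and that either $b\log n=o(L)$ or $b\sum_{h\in H_n}h=o(L^2)$. Then rule \eqref{e:rule} is uniformly optimal over $\mathcal P$. On the subclass with $\sigma_0^2(0)=\sigma_1^2(0)$, the weight may be divided between the two sides in any way, so the zone may be one-sided.
\end{theorem}

By \eqref{e:post}, the reported estimate has MSE $(1+o_p(1))R^*$. For example, if fourth derivatives are bounded and the other conditions hold with $\alpha=1$, one can take $b=n^{-1/8}$ and $L=n^{-1/10}$. This range includes the order $n^{-1/7}$ of the best local linear and local quadratic bandwidths when their bias constants are not zero.

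Condition 4 cannot simply be deleted. Take uniform $X$, standard normal errors, $\mu_0=0$ and $\mu_1(x)=x^2$, with local linear, uniform-kernel candidates tuned as in the example. The expansion in Appendix A.2 shows that every placebo bias is negligible, so Theorem \ref{t:finite} gives $h_{\jh}/b\to1$ in probability. The bias at zero, however, is $-(1+o_p(1))h^2/6$. The selected estimator has MSE of order $n^{-1/2}$, while a bandwidth of order $n^{-1/5}$ gives $n^{-4/5}$.

\section{The Largest Bandwidth That Any Rule Can Handle}\label{s:cap}

Since $L\ge b$, condition \eqref{e:tune} forces $nb^{7+2\alpha}\to0$. This limit belongs to the selection problem itself. Let $n^{-1/2}\le b\to0$. Say that a grid of polynomial size \emph{fills} $[n^{-1/2},b]$ if it lies in that interval and, uniformly, every point of the interval is within a factor $1+o(1)$ of a grid point.

\begin{theorem}\label{t:cap}
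Let the candidates be local linear estimators with the uniform kernel.
\begin{enumerate}
\item[(i)] If $nb^{7+2\alpha}\to0$, there are a filling grid and a zone for which rule \eqref{e:rule} is uniformly optimal over $\mathcal P$.
\item[(ii)] Otherwise no selection rule is uniformly optimal over $\mathcal P$, for any filling grid. This includes randomized rules that use all of the data.
\end{enumerate}
\end{theorem}

There is no logarithmic gap between the two parts. Measured by $ER_{\jh}/R^*$, neither a plug-in method nor cross validation can be uniformly optimal over a wider range of bandwidths than the placebo rule.

\section{Selection Without Smoothness}\label{s:free}

\subsection{A randomly placed threshold}

Now let the threshold $C$ be drawn from a known, finitely supported distribution $\pi$, and let $\tau$ be the effect at $C$. Expectations in this section are unconditional. There are $M\ge2$ candidates. We assume that there is an array $e_j(k)$, independent of $C$, such that
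\begin{equation}\label{e:array}
\hat\tau_j(C)=\tau+e_j(C),\qquad \hat\tau_j(k)=e_j(k)\quad\text{for }|k-C|\ge b .
\end{equation}

For example, suppose that $C$ is independent of the untreated data and that $Y_i(1)-Y_i(0)$ is the same linear function of $X_i$ for every unit. Suppose also that adding to the outcomes a function that is linear on each side of $k$ shifts $\hat\tau_j(k)$ by the jump of that function. Then \eqref{e:array} holds, with $e_j(k)$ the estimate computed from untreated outcomes. Local polynomials of order at least one qualify, as do nonlinear estimators with the same equivariance. The design and the untreated outcomes are arbitrary.

The \emph{thinned rule} has three steps.
\begin{enumerate}
\item Divide the line into blocks $[gb,(g+1)b)$, $g\in\mathbb Z$. Keep each block independently with probability $1/3$.
\item Remove the block containing $C$ and its two neighbours.
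\item Select the candidate minimizing $\sum_k\pi_k\hat\tau_j(k)^2$ over the remaining blocks, with ties going to the lowest index.
\end{enumerate}

Let $\rho$ be the largest probability that $\pi$ gives to a half-open interval of length $b$, and let $R^*=\min_jEe_j(C)^2$. Since errors may be arbitrarily heavy-tailed, we use the trimmed MSE
\[
\MSE_\varepsilon(\hat\tau)=\int_0^\infty\big(P\{(\hat\tau-\tau)^2>s\}-\varepsilon\big)_+\,ds .
\]
This is the MSE after the largest fraction $\varepsilon$ of squared errors has been set to zero. The benchmark $R^*$ is not trimmed.

\begin{theorem}\label{t:free}
Under \eqref{e:array}, the estimate $\hat\tau$ chosen by the thinned rule satisfies
\[
\MSE_\varepsilon(\hat\tau)\le R^*\qquad\text{with}\qquad\varepsilon=4\sqrt{\rho\log M}.
\]
Consequently its ordinary MSE satisfies
\begin{equation}\label{e:untrim}
E(\hat\tau-\tau)^2\le R^*+\int_0^\infty\min\Big\{\varepsilon,\,P\big(\max_je_j(C)^2>s\big)\Big\}\,ds .
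\end{equation}
\end{theorem}

If all errors lie in $[-1,1]$, the remainder in \eqref{e:untrim} is at most $\varepsilon$.

\subsection{A fixed threshold with stationary errors}

Under stationarity the researcher can supply the randomness. Fix the threshold at zero and take integers $N\ge b\ge1$. Draw $U$ uniformly from $\{1,\dots,N\}$ and relabel each integer threshold $k$ as $k+U$. Then apply the thinned rule with $\pi$ uniform on $\{1,\dots,N\}$.

\begin{corollary}\label{c:stat}
Suppose that \eqref{e:array} holds with $C=0$ and that $(e_1(k),\dots,e_M(k))_{k\in\mathbb Z}$ is strictly stationary. Then both conclusions of Theorem \ref{t:free} hold at this fixed threshold, with $\varepsilon=4\sqrt{b\log M/N}$. For a fixed list of candidates with finite MSEs, $\limsup_{N\to\infty}E(\hat\tau-\tau)^2\le R^*$.
\end{corollary}

No mixing or ergodicity is required. For instance, let $X$ run over the half-integers, let unit-level effects be linear, and let $Y(0)$ be a cubic plus any sequence with strictly stationary second differences. Symmetric local polynomial estimators of order at least one map quadratics to zero. Hence $e_j(k)$ is a constant plus a finite moving average of those second differences, and the corollary applies. This covers the cubic model with i.i.d.\ errors, and also long memory, stochastic volatility and random trends.

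\subsection{Can the bound be improved?}

\begin{theorem}\label{t:low}
Let $b$ and $G$ be positive integers, and let $\pi$ be uniform on $\{1,\dots,Gb\}$, so that $\rho=1/G$.
\begin{enumerate}
\item[(i)] Let $2\le M\le2^G$ and $\varepsilon=\frac15\sqrt{\rho\lfloor\log_2M\rfloor}$. There are $M$ candidates with the following property. For every selection rule, some data set satisfying \eqref{e:array}, with a constant effect and $|e_j(k)|\le1$, has
\[
\MSE_\varepsilon(\hat\tau)>R^*\qquad\text{and}\qquad E(\hat\tau-\tau)^2>R^*+\varepsilon .
\]
\item[(ii)] Let $b=1$ and let $M$ divide $G$. There are such candidates and data for which rule \eqref{e:rule}, with equal weights on all $k\ne C$, has MSE $1$ while $R^*=1/M$.
\end{enumerate}
\end{theorem}

Thus the order $\sqrt{\rho\log M}$ is the best possible for general lists of candidates, and the unthinned rule has no comparable guarantee.

\section{Conclusion and Practical Considerations}\label{s:end}

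Placebo zone selection does not need a cubic DGP. Given the restrictions on treatment effects, smoothness near the threshold justifies a local zone, and a random threshold or stationarity justifies a thinned one. Our results concern point estimation in sharp designs. The numerical constants are conservative, and we have not studied small-sample performance.

\subsection{How wide should the zone and the bandwidths be?}

KS leave the maximum bandwidth to the researcher's judgement. Theorems \ref{t:main} and \ref{t:cap} give an asymptotic answer. The zone should span many maximum bandwidths, so that noise averages out. It should also be short enough that the bias varies across it by much less than a standard error, which is the meaning of $nb^7L^{2\alpha}\to0$. For $\alpha=1$, both can be arranged exactly when $b=o(n^{-1/9})$. As in KS, optimality is relative to the list supplied, and an estimator outside the list may do better.

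\subsection{What about heterogeneous effects?}

A placebo window contains units from one treatment arm only, so it cannot reveal a change in curvature at the true threshold. Theorem \ref{t:main} allows unit-level heterogeneity, unequal variances and nonlinear average effects, subject to condition 4. Section \ref{s:free} asks more of the treatment effect in return for asking much less of the untreated outcome.

\appendix
\section{Proofs for Smooth DGPs}

The argument of KS rests on the equality of placebo MSE and threshold MSE. We need only their ratio to tend to one, together with a bound on how far $S_j$ can fall below its mean. Upward fluctuations matter only for the best candidate, and they disappear on taking expectations.

\subsection{Proof of Theorem \ref{t:finite}}

The following lemma combines the standard lower-tail bound for nonnegative variables (Maurer, 2003) with the splitting argument of Hoeffding (1963).

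\begin{lemma}\label{l:tail}
Let the observations be independent, and let $Z_k\ge0$ depend only on those with $|X_i-k|<h$. Suppose that $\nu$ gives weight at most $\rho$ to each half-open interval of length $h$. Put $Q=\sum_k\nu_kEZ_k^2$. Then for $y>0$,
\[
P\Big(\sum_k\nu_k(EZ_k-Z_k)\ge y\Big)\le e^{-y^2/(6\rho Q)} .
\]
\end{lemma}

\begin{proof}
Let $U_g$ be the sum of $\nu_kZ_k$ over $k\in[gh,(g+1)h)$. By Cauchy--Schwarz, $\sum_gEU_g^2\le\rho Q$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $Ee^{s(EU_g-U_g)}\le e^{s^2EU_g^2/2}$ for $s>0$. The $U_g$ are independent within each residue class of $g$ modulo $3$. H\"older's inequality over the three classes gives $E\exp\{s\sum_g(EU_g-U_g)\}\le e^{3s^2\rho Q/2}$. Apply Markov's inequality with $s=y/(3\rho Q)$.
\end{proof}

For any fixed candidate $i$ we have $S_{\jh}\le S_i$, so
\[
(1-\eta)\bar R_{\jh}\le S_i+\sum_j\big((1-\eta)\bar R_j-S_j\big)_+ .
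\]
It suffices to show that the $j$th term has mean at most $\Delta_j$. Drop the index $j$, and write $\hat\tau(k)=\beta_k+N_k$ with $\beta_k=E\hat\tau(k)$. Every linear combination of the centred outcomes has kurtosis at most $\kappa$, because they are independent and $\kappa\ge3$.

We have $\bar R-S=D_1+D_2$, where
\[
D_1=-2\sum_k\nu_k\beta_kN_k,\qquad D_2=\sum_k\nu_k(EN_k^2-N_k^2).
\]
The variables $N_k$ and $N_l$ are independent when $|k-l|\ge2h$. Therefore
\[
\Var D_1\le4V\sum_{|k-l|<2h}\nu_k\nu_l\frac{\beta_k^2+\beta_l^2}{2}\le16\rho V\bar R,
\]
and $ED_1^4\le256\kappa(\rho V\bar R)^2$. Lemma \ref{l:tail} applies to $Z_k=N_k^2$ with $Q\le\kappa V\bar R$. Integrating its tail bound gives $E(D_2)_+^4\le72\kappa^2(\rho V\bar R)^2$.

For $a>0$ we have $(y-a)_+\le27y_+^4/(256a^3)$. Taking $a=\eta\bar R/2$,
\begin{align*}
E\big((1-\eta)\bar R-S\big)_+&\le E(D_1-a)_++E(D_2-a)_+\\
&\le\frac{27}{32}(256\kappa+72\kappa^2)\frac{\rho^2V^2}{\eta^3\bar R}\le\frac{133\kappa^2\rho^2V^2}{\eta^3\bar R}.
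\end{align*}

For the other bound, the same expectation is at most $\bar R\,P(\bar R-S\ge\eta\bar R)$. Also $E\hat\tau(k)^4\le8\beta_k^4+8EN_k^4\le8\kappa(E\hat\tau(k)^2)^2$. Apply Lemma \ref{l:tail} to $Z_k=\hat\tau(k)^2$, with $Q\le8\kappa W\bar R$. \qed

\subsection{Proof of Theorem \ref{t:main}}

All remainders below are uniform over $\mathcal P$, over candidates, and over $k$ in the zone or equal to zero. Put $\delta_h=\sqrt{\log n/(nh)}$, which is $o(1)$ by (a).

\paragraph{Step 1: the design.}
On side $\pm$ of $k$, let $u_i=\pm(X_i-k)/h$. Consider the averages
\[
\frac1{nh}\sum_iK(u_i)^lu_i^r,\qquad l\in\{1,2\},\quad0\le r\le2p+3 .
\]
The summands are bounded and have second moment $O(h)$. There are polynomially many such averages. By Bernstein's inequality and a union bound, all are within $O(\delta_h)$ of their population means on an event whose probability tends to one uniformly. We work on that event.

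Let $s_r=\int_0^1K(u)u^r\,du$. With indices $a,a'=0,\dots,p$, define
\[
\Gamma=(s_{a+a'}),\quad\Gamma_1=(s_{a+a'+1}),\quad\gamma_r=(s_{a+r}),\quad\Psi=\Big(\int_0^1K(u)^2u^{a+a'}du\Big).
\]
The matrices $\Gamma$ and $\Psi$ are positive definite. Put $\varphi=f'(0)/f(0)$. By condition 1, $f(k\pm hu)/f(k)=1\pm h\varphi u+O(hL^\alpha)$ for $0\le u\le1$. So the sample versions of $\Gamma$ and $\gamma_r$ satisfy
\begin{align*}
\hat\Gamma_\pm/f(k)&=\Gamma\pm h\varphi\Gamma_1+O(hL^\alpha+\delta_h),\\
\hat\gamma_{\pm,r}/f(k)&=\gamma_r\pm h\varphi\gamma_{r+1}+O(hL^\alpha+\delta_h).
\end{align*}
Let $\iota$ be the first unit vector. For $r=2,3$, the intercept in the local fit to $u^r$ is then
\begin{equation}\label{e:c}
\hat c_{\pm,r}=\iota'\hat\Gamma_\pm^{-1}\hat\gamma_{\pm,r}=c_r\pm h\varphi\tilde c_r+O(hL^\alpha+\delta_h),
\end{equation}
where $c_r=\iota'\Gamma^{-1}\gamma_r$ and $\tilde c_r=\iota'\Gamma^{-1}(\gamma_{r+1}-\Gamma_1\Gamma^{-1}\gamma_r)$. Since $\hat\Gamma_\pm^{-1}=O(1)$, the absolute weights of each fitted intercept sum to $O(1)$.

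\paragraph{Step 2: the bias.}
Let $m_r(k)$ be the $r$th Taylor coefficient of the conditional mean at $k$. For $r=2,3$ it is the same from both sides. At a placebo threshold this is because the window lies in one treatment arm, and at zero it is condition 4. The fits reproduce linear functions, so the intercept on side $\pm$ has bias
\[
m_2(k)h^2\hat c_{\pm,2}\pm m_3(k)h^3\hat c_{\pm,3}+O(h^{3+\alpha}).
\]
Subtract the left side from the right and use \eqref{e:c}. The terms $m_2(k)h^2c_2$ cancel. Since $m_r(k)=m_r(0)+O(L^\alpha)$ for $r=2,3$, the jump estimate has bias
\begin{equation}\label{e:bias}
Bh^3+O(h^3L^\alpha+h^2\delta_h),\qquad B=2m_3(0)c_3+2m_2(0)\varphi\tilde c_2 .
\end{equation}
Multiplied by $\sqrt{nh}$, the remainder is
\[
O\big(\sqrt{nb^7L^{2\alpha}}+b^2\sqrt{\log n}\big).
\]
This is $o(1)$ by \eqref{e:tune}, which also makes $b$ polynomially small. The bias is thus $Bh^3+o((nh)^{-1/2})$ at every $k$, whatever the value of $B$.

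\paragraph{Step 3: the MSE.}
Put $v=\iota'\Gamma^{-1}\Psi\Gamma^{-1}\iota>0$. By Step 1 and condition 2, an intercept fitted in arm $d$ has variance $(1+o(1))v\sigma_d^2(0)/(nhf(0))$. The estimate at zero uses one intercept from each arm, and a placebo estimate uses two from the same arm. Averaged over a balanced zone, the leading variance terms therefore agree. If $\sigma_0^2(0)=\sigma_1^2(0)$, they agree without balance.

The cross term from squaring the bias is $o(B^2h^6+1/(nh))$. Hence both $R_j$ and $\bar R_j$ equal
\begin{equation}\label{e:amse}
(1+o(1))\left(B^2h^6+\frac{v\{\sigma_0^2(0)+\sigma_1^2(0)\}}{nhf(0)}\right).
\end{equation}
The same expansions give $V_j=O(1/(nh_j))$, $W_j=O(\bar R_j)$, $\bar R_j=O(1)$ and $1/\bar R_j=O(nh_j)$. In particular, $1/R^*=O(nb)$.

\paragraph{Step 4: selection.}
Fix $\eta$ and apply Theorem \ref{t:finite} with $\kappa=A$. If $b\sum_{h\in H_n}h=o(L^2)$, the first form of $\Delta_j$ gives
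\[
\frac{\sum_j\Delta_j}{R^*}=O\Big(nb\sum_j\frac{h_j^2}{L^2}\frac1{nh_j}\Big)=O\Big(\frac{b}{L^2}\sum_{h\in H_n}h\Big)=o(1).
\]
If $b\log n=o(L)$, the second form bounds the same ratio by $n^{O(1)}e^{-cL/b}=o(1)$, for some $c>0$. With \eqref{e:amse}, either case yields $(1-\eta)ER_{\jh}\le(1+o(1))R^*$. Since $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{t:cap}}

\paragraph{Part (i).}
Choose $G_n\to\infty$ so slowly that $G_n\le\log n$ and $nb^{7+2\alpha}G_n^{2\alpha}\to0$. Put $L=G_nb$, so that \eqref{e:tune} holds. Let $H_n$ consist of the numbers $b(1+1/G_n)^{-i}$, $i\ge0$, that are at least $n^{-1/2}$. This grid fills the interval, and
\[
\frac b{L^2}\sum_{h\in H_n}h\le\frac{G_n+1}{G_n^2}\to0 .
\]
Use a symmetric zone with spacing $n^{-1/2}$ and equal weights, and apply Theorem \ref{t:main}.

\paragraph{Part (ii).}
We use Le Cam's two-point method. Pass to a subsequence on which $nb^{7+2\alpha}\ge a>0$, and set $t=(a/n)^{1/(7+2\alpha)}\le b$. Let $X$ be uniform on $[-1,1]$ and let the errors be standard normal. Choose a smooth, compactly supported $\psi$ with $\psi(u)=u^3$ on $[-1,1]$. Under DGP $i\in\{0,1\}$, let both conditional means equal
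\[
\theta t^\alpha x^3+i\lambda t^{3+\alpha}\psi(x/t).
\]
Fix $\lambda>0$ so small that $\lambda\psi'''$ is H\"older. For any fixed $\theta>0$, both DGPs then lie in $\mathcal P$ for large $n$. Put $\theta_i=\theta+i\lambda$.

For this shape, $c_3=-1/5$ and $v=4$. Work on the event of Step 1 at $k=0$ only, which requires no zone. For $h=tz$ with $z\le1$, the conditional mean is exactly $\theta_it^\alpha x^3$ in the window. The MSE of bandwidth $h$ therefore satisfies, uniformly,
\[
ntR^{(i)}_h=(1+o(1))g_i(z),\qquad g_i(z)=\frac{16}z+\frac4{25}a\theta_i^2z^6 .
\]
For $h>t$, the cubic term contributes an absolute bias of at least $\theta t^{3+\alpha}/3$ for large $n$. The $\psi$ term contributes at most $D\lambda t^{3+\alpha}$, where $D$ depends only on $\sup|\psi|$ and the bound on the absolute weights. So $ntR_h^{(i)}\ge a(\theta/3-D\lambda)_+^2$.

The unique minimizer $z_i$ of $g_i$ is proportional to $\theta_i^{-2/7}$, and $g_i(z_i)$ is proportional to $\theta_i^{2/7}$. Fix $\theta$ so large that $z_i<1$ and $a(\theta/3-D\lambda)_+^2>2g_i(z_i)$ for both $i$. Because the grid fills the interval, $nt\min_hR_h^{(i)}\to g_i(z_i)$.

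Now $z_0\ne z_1$, and both $g_i$ diverge at zero. Hence there is $\zeta>0$ such that, for large $n$, every grid bandwidth has MSE at least $1+\zeta$ times the minimum under one of the two DGPs.

Given the design, the Kullback--Leibler divergence between the two outcome distributions is
\[
\mathrm{KL}=\tfrac12\lambda^2t^{6+2\alpha}\sum_{l=1}^n\psi(X_l/t)^2 .
\]
It converges in probability to $a\lambda^2\int\psi^2/4$. The inequality $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) gives, for any rule $\hat h$,
\[
\sum_{i=0}^1\left(\frac{E_iR^{(i)}_{\hat h}}{\min_hR_h^{(i)}}-1\right)\ge\frac\zeta2e^{-\mathrm{KL}} .
\]
The right side exceeds a positive constant with probability tending to one. The design has the same law under both DGPs, so the two ratios cannot both tend to one in probability. \qed

\section{Proofs for Selection Without Smoothness}

\subsection{Proof of Theorem \ref{t:free}}

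Removing the blocks around the threshold has the same effect as conditioning on their not having been kept. This lets us use a single random selection for all thresholds.

Condition on the array $e$. Let $\xi_g$ indicate that block $g$ is kept in step 1, and let $g(k)$ be the block containing $k$. Put
\[
a_g=3\xi_g,\qquad t_g=\frac{27}8(1-\xi_{g-1})(1-\xi_g)(1-\xi_{g+1}).
\]
Both have mean one. Let $J=J(\xi)$ be the lowest index minimizing $\sum_k\pi_ka_{g(k)}e_j(k)^2$.

Suppose that $C$ is in block $g$. All thresholds remaining after step 2 are at least $b$ from $C$. By \eqref{e:array}, the rule selects $J(\xi')$, where $\xi'$ is $\xi$ with coordinates $g-1,g,g+1$ set to zero. The law of $\xi'$ has density $t_g$ with respect to the law of $\xi$. Writing $Z=(\hat\tau-\tau)^2$, we obtain
\[
P(Z>s\mid e)=E_\xi\sum_k\pi_kt_{g(k)}\one\{e_J(k)^2>s\}.
\]
Let $F(s)$ be the same expression with $a$ in place of $t$. Define
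\[
H_j(g)=\sum_{k:\,g(k)=g}\pi_k\big(\one\{e_j(k)^2>s\}-\tfrac12\big).
\]
Since $E(t_g-a_g)=0$, the centring has no effect on the expectation, and
\begin{equation}\label{e:max}
P(Z>s\mid e)-F(s)\le E_\xi\max_j\sum_g(t_g-a_g)H_j(g).
\end{equation}

Let $q_g\le\rho$ be the probability of block $g$. Then $|H_j(g)|\le q_g/2$, and $t_g-a_g\in[-3,27/8]$. Each summand in \eqref{e:max} is thus centred and lies in an interval of length $51q_g/16$.

The summands are independent within each residue class $r$ modulo $3$. Let $p_r$ be the total probability of the blocks in class $r$. By Hoeffding's lemma, the sum over that class is sub-Gaussian with variance factor $w_r=(51/32)^2\rho p_r$. Its expected maximum over $j$ is at most $\sqrt{2w_r\log M}$. Since $\sum_r\sqrt{p_r}\le\sqrt3$, the right side of \eqref{e:max} is at most
\[
\frac{51}{32}\sqrt{6\rho\log M}\le\varepsilon .
\]

Averaging over $e$ gives $(P(Z>s)-\varepsilon)_+\le EF(s)$. Integrate over $s$ and use the definition of $J$. For every $j$,
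\[
\MSE_\varepsilon(\hat\tau)\le E\sum_k\pi_ka_{g(k)}e_J(k)^2\le E\sum_k\pi_ka_{g(k)}e_j(k)^2=Ee_j(C)^2 .
\]
Finally, $EZ=\MSE_\varepsilon(\hat\tau)+\int_0^\infty\min\{\varepsilon,P(Z>s)\}\,ds$ and $Z\le\max_je_j(C)^2$. This proves \eqref{e:untrim}. \qed

\subsection{Proof of Corollary \ref{c:stat}}

After relabelling, the threshold is $U$ and the array is $\tilde e_j(k)=e_j(k-U)$ for $k=1,\dots,N$. By stationarity its conditional law does not depend on $U$, so it is independent of $U$. Also $\tilde e_j(U)=e_j(0)$ and $\rho=b/N$. Theorem \ref{t:free} gives the first claim. If all MSEs are finite, $\max_je_j(0)^2$ is integrable, and the remainder in \eqref{e:untrim} tends to zero by dominated convergence. \qed

\subsection{Proof of Theorem \ref{t:low}}

Place two observations at $gb+\frac13$ and $gb+\frac23$ for each $g=0,\dots,G$. Give both the untreated outcome $y_1+\dots+y_g$, where each $y_g\in\{0,1\}$. Call $\{(g-1)b+1,\dots,gb\}$ gap $g$.

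At a threshold $k$ in gap $g$, the local linear estimator with bandwidth $b$ uses exactly the two adjacent pairs. On untreated data it returns $y_g$. Let candidate $j$ subtract from this estimator a known adjustment $z_j(g)\in\{0,1\}$. With a constant effect $\tau$, condition \eqref{e:array} holds with $e_j(k)=y_g-z_j(g)$.

\paragraph{Part (i).}
We adapt the random-label argument familiar from classification. Put $d=\lfloor\log_2M\rfloor\le G$, and split the gaps into $d$ groups of sizes $n_r\ge G/(2d)$. Let the $z_j$ run through all $2^d$ binary functions that are constant on groups, with repetitions if $M>2^d$.

Draw the $y_g$ as independent fair bits, and draw $\tau$ independently and uniformly from $\{1,\dots,T\}$. If $C$ is in gap $g$, the data reveal only $C$, the other bits and $y_g+\tau$. With probability $1-1/T$ we have $2\le y_g+\tau\le T$, and then $y_g$ is still a fair bit given the data. Averaged over $(y,\tau)$, the MSE of any selection rule is therefore at least $(1-1/T)/2$.

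The best candidate follows the majority bit in each group. Let $\Sigma_l$ be a sum of $l$ independent random signs. H\"older's inequality gives $E|\Sigma_l|\ge(E\Sigma_l^2)^{3/2}/(E\Sigma_l^4)^{1/2}\ge\sqrt{l/3}$. The average of $R^*$ is thus
\[
\frac12-\frac1{2G}\sum_{r=1}^dE|\Sigma_{n_r}|\le\frac12-\frac1{2\sqrt6}\sqrt{\frac dG}.
\]
Since $2\sqrt6<5$, for large $T$ some fixed $(y,\tau)$ has $E(\hat\tau-\tau)^2>R^*+\varepsilon$. The squared error is zero or one, so $\MSE_\varepsilon(\hat\tau)=(E(\hat\tau-\tau)^2-\varepsilon)_+>R^*$.

\paragraph{Part (ii).}
The example is a version of the known failure of leave-one-out majority voting on balanced data (Kohavi, 1995). Take $y=0$ and $z_j(g)=\one\{g\equiv j\pmod M\}$. Every candidate has MSE $1/M$. Omitting $C$ lowers the placebo sum of only one candidate, the one with $j\equiv C\pmod M$. That candidate is selected, and its squared error at $C$ is one. \qed

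\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arai, Y., \& Ichimura, H. (2018). Simultaneous selection of optimal bandwidths for the sharp regression discontinuity estimator. \emph{Quantitative Economics}, 9.

Armstrong, T. B., \& Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics}, 11.

Calonico, S., Cattaneo, M. D., \& Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica}, 82.

Chen, J. (2023). Synthetic control as online linear regression. \emph{Econometrica}, 91.

Ganong, P., \& Jäger, S. (2018). A permutation test for the regression kink design. \emph{Journal of the American Statistical Association}, 113.

Gao, P., \& Qian, J. (2026). A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972.

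Ghosh, A., Imbens, G., \& Wager, S. (2026). PLRD: Partially linear regression discontinuity inference. arXiv:2503.09907.

Hall, P., \& Schucany, W. R. (1989). A local cross-validation algorithm. \emph{Statistics \& Probability Letters}, 8.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58.

Imbens, G., \& Kalyanaraman, K. (2012). Optimal bandwidth choice for the regression discontinuity estimator. \emph{Review of Economic Studies}, 79.

Kettlewell, N., \& Siminski, P. (2022). Optimal model selection in RDD and related settings using placebo zones. arXiv:2212.04043.

Kohavi, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. \emph{Proceedings of IJCAI}.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4.

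Pei, Z., Lee, D. S., Card, D., \& Weber, A. (2022). Local polynomial order in regression discontinuity designs. \emph{Journal of Business \& Economic Statistics}, 40.

Qian, J., \& Xu, J. (2026). Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van Erven, T., Kot{\l}owski, W., \& Warmuth, M. K. (2014). Follow the leader with dropout perturbations. \emph{Proceedings of COLT}.

Vieu, P. (1991). Nonparametric regression: Optimal local bandwidth choice. \emph{Journal of the Royal Statistical Society, Series B}, 53.

\endgroup
\end{document}
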